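# A Short Correctness Proof for Attack-Aware Control and Active Sensing Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite stochastic system whose defender (P1) selects control actions and sensor queries, while a perfectly informed attacker (P2) jams sensors in a way that P1 can detect. Udupa et al. synthesize strategies that reach a goal with probability one by solving a game on state–belief pairs. We derive the correctness of their method from one elementary observation: if a memoryless strategy can fail, the states where it is most likely to fail form a trap. It follows that winning strategies that depend only on the current belief transfer to the original system, and that the synthesized strategy wins. When the goal set is absorbing, the same lemma shows that the algorithm is complete, even relative to observation-based strategies with unbounded memory. An example shows that completeness can fail without this assumption.

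## I. Introduction

This note gives a short, self-contained proof of the main result of Udupa, Kulkarni, Han, Leslie, Kamhoua and Fu [1] on control under reactive sensor attacks. The question is this: why does a fixed point computed on a finite graph, with no reference to numerical probabilities, yield a controller that succeeds with probability one against every attacker?

For motivation, suppose a robot must take one of two exits, and the safe exit depends on a position that it does not know. Guessing risks failure, so it waits for a sensor reading. If the attacker can jam every useful reading, the robot waits forever. We call a set of states in which the attacker can hold the play a *trap*. For a strategy that depends only on the current belief, a reachable trap turns out to be the only possible cause of failure.

**Our Approach and Contributions.** We regard the original game and the augmented game of [1] as two assignments of probabilities to one graph. Lemma 1 says that a winning strategy generates a subgraph without traps, and that a memoryless strategy using exactly the edges of such a subgraph wins. The three correctness statements of [1] are applications of it.

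1. *Transfer* (Theorem 1). A belief-based strategy that wins the augmented game wins the original game, because traps do not depend on probabilities.
2. *Completeness* (Lemma 2). If the goal set is absorbing, the algorithm keeps every belief from which P1 can win, because wrongly deleted states would form a trap.
3. *Soundness* (Theorem 2). The computed strategy wins, because no state of a trap can be the first of that trap to be added by the algorithm.

Theorems 1 and 2 are the theorems with those numbers in [1], and they hold for any goal set. Our completeness result covers all observation-based strategies, whereas [1, Lemma 2] concerns belief-based ones. It assumes an absorbing goal set, which [1] does not state. The assumption cannot be omitted (Section IV), but it can always be arranged without changing the control problem.

**Related Work.** State–belief pairs, allowed actions and the nested fixed point go back to Chatterjee, Doyen, Henzinger and Raskin [2]. The proof in [1] makes three separate repeated-trial arguments, one for each statement above. Each obtains a positive chance of progress and then passes to a limit. The first of them reappears in [3]. For more general games, where both players are partially informed, Bertrand, Genest and Gimbert [4] obtain a uniform time horizon by compactness, and Gripon and Serre [5] first reduce to finite-memory opponents. Without an adversary, the fact that winning strategies use only allowed actions is exploited in [6].

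Our ingredients are classical. Traps are closely related to end components, and graph criteria for almost-sure reachability in Markov decision processes are standard [7], [8, Sec. 10.6]. The study of a set of maximizers is the discrete maximum principle. It is used in [8, Thm. 10.19], and Phalakarn, Tsai and Hasuo [9] apply it to value iteration under the name *maximality inheritance*. Our contribution is to reduce the whole correctness proof to one use of this principle. The proof needs no time horizon, tail estimate, compactness argument or restriction on the attacker's memory, and it uses none of the cited results.

## II. Preliminaries and Problem Formulation

We write $\mathcal D(X)$ for the probability distributions on a finite set $X$. The model is that of [1].

**Definition 1 (Game with Partially Controllable Observations).** The game $G$ consists of:

- a finite state set $S$, a goal set $F\subseteq S$, an initial state $s_0$, and an initial observation $o_0\subseteq S$ containing $s_0$;
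- a finite nonempty set $A$ of control actions and a transition function $P:S\times A\to\mathcal D(S)$;
- a finite set $\Gamma$ of sensors, where sensor $i$ reports whether the state lies in $S_i\subseteq S$;
- nonempty sets $\Sigma\subseteq 2^\Gamma$ of queries and $\mathcal B\subseteq 2^\Gamma$ of attacks.

At state $s$, query $\sigma$ and attack $\beta$ produce the observation
$$\mathsf{Obs}(s,\sigma,\beta)=\{t\in S\mid t\in S_i\Leftrightarrow s\in S_i\text{ for all }i\in\sigma\setminus\beta\}.$$
For fixed $\sigma$ and $\beta$, this is the block containing $s$ in a partition of $S$.

Let $\mathsf{Post}(s,a)$ be the support of $P(s,a)$, and let $\mathsf{Post}(B,a)=\bigcup_{s\in B}\mathsf{Post}(s,a)$. The set $F$ is *absorbing* if $\mathsf{Post}(F,a)\subseteq F$ for every $a$.

**Game Play.** In a round starting at $s$, P1 picks $(a,\sigma)$, the next state $s'$ is drawn from $P(s,a)$, and P2 picks $\beta$. P1 wins if the play visits $F$.

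**Information Structure and Strategies.** P2 sees the whole history. P1 sees the initial observation and, in each round, $a$, $\sigma$, $\beta$ and $\mathsf{Obs}(s',\sigma,\beta)$. A strategy maps histories to distributions over actions. A strategy of P1 is *observation-based* if it depends only on what P1 has seen.

**Problem 1.** Decide whether some observation-based strategy of P1 visits $F$ with probability one against every strategy of P2.

## III. Verifying Attack-Aware Strategies with a Maximum Principle

We first attach to each state P1's *belief* $B$, the set of states compatible with P1's observations.

**Definition 2 (Augmented Game).** The augmented graph has a finite state set $V$, consisting of a terminal state $q_F$ and the following states.

- *P1 states* $(s,B)$ with $s\in B\subseteq S$. Each action $(a,\sigma)$ labels an edge to $(s,\mathsf{Post}(B,a),a,\sigma)$.
- *Nature states* $(s,B,a,\sigma)$ with $\mathsf{Post}(s,a)\subseteq B$. There is an edge to $(s',B,\sigma)$ for each $s'\in\mathsf{Post}(s,a)\setminus F$, and an edge to $q_F$ if $\mathsf{Post}(s,a)$ meets $F$.
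- *P2 states* $(s,B,\sigma)$ with $s\in B$. Each attack $\beta$ labels an edge to $(s,B\cap\mathsf{Obs}(s,\sigma,\beta))$.

The initial state is $q_0=(s_0,o_0)$. A *weighting* assigns positive probabilities, summing to one, to the edges leaving each nature state. The game $\mathcal G$ is this graph with an arbitrary weighting.

Each edge preserves the stated containments, so the tuples that violate them are unreachable and have been left out. In [1], a nature state with both goal and non-goal outcomes sends a fixed mass $\epsilon\in(0,1)$ to $q_F$. Definition 2 covers every $\epsilon$ and every positive division of the remaining mass among the non-goal outcomes.

The original game is also a weighting. Give the edge from $(s,B,a,\sigma)$ to $(s',B,\sigma)$ probability $P(s,a,s')$, and give the edge to $q_F$ probability $\sum_{f\in F}P(s,a,f)$. This is $G$, stopped at its first transition into $F$, with the belief recorded beside the state. The record gives neither player new information, since it is computed from P1's observations. We call this the *true weighting*.

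**Definition 3 (Winning Strategies, Subgames and Traps).** A strategy of P1 is *almost-sure winning* (ASW) from $q$ if, starting at $q$, it reaches $q_F$ with probability one against every strategy of P2. It is *memoryless* if its distribution depends only on the current state $(s,B)$, and *belief-based* if it depends only on $B$.

A *subgame* is a nonempty subgraph $H$ that keeps every edge leaving its nature and P2 states, and at least one edge leaving each of its P1 states. A *trap* of $H$ is a nonempty set $T$ of states of $H$, with $q_F\notin T$, such that:

- at each P1 or nature state of $T$, every outgoing edge of $H$ ends in $T$;
- at each P2 state of $T$, some outgoing edge ends in $T$.

Given any strategy $\tau$ of P1 and a nonempty set $I$ of starting states, a *$\tau$-path* is a finite path from $I$ on which each action of P1 has positive probability under $\tau$, given the preceding history. The union of these paths is a subgame $H(\tau,I)$. Neither this subgame nor its traps depend on the weighting.

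The next lemma contains all the probabilistic reasoning we need.

**Lemma 1.** *Fix any weighting.*

*(a) If $\tau$ is ASW from every state of $I$, then $H(\tau,I)$ has no trap.*

*(b) Let $H$ be a subgame with no trap. Let $\pi$ be a memoryless strategy that, at each P1 state of $H$, gives positive probability to exactly the edges of $H$. Then $\pi$ is ASW from every state of $H$.*

*Proof.* (a) Suppose $T$ is a trap, and take a $\tau$-path ending in $T$. Let P2 play the attacks on this path and afterwards choose edges into $T$. With positive probability the play follows the path. From then on it uses only edges of $H(\tau,I)$, so it stays in $T$ and misses $q_F$. This is a contradiction.

(b) For $q$ in $H$, let $v(q)$ be the supremum, over all strategies of P2, of the probability that the play from $q$ under $\pi$ misses $q_F$. After the first move, P1 still follows $\pi$ and P2 follows some strategy. Conditioning on that move gives
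$$v(q)\le\begin{cases}\sum_{q'}p(q,q')\,v(q')&\text{at P1 and nature states},\\ \max_{q'}v(q')&\text{at P2 states}.\end{cases}\tag{1}$$
Here $q'$ ranges over the successors of $q$ in $H$, and the probabilities $p(q,q')$, given by $\pi$ or the weighting, are all positive.

Suppose that the maximum $m$ of $v$ on $H$ is positive, and let $T=\{q\mid v(q)=m\}$. Then $q_F\notin T$. An average with positive weights of numbers at most $m$ equals $m$ only if all of them equal $m$. So by (1), a P1 or nature state of $T$ has all its $H$-successors in $T$, and a P2 state of $T$ has at least one. Thus $T$ is a trap, a contradiction. Hence $v=0$. ∎

**Theorem 1.** *If a belief-based strategy $\pi$ is ASW from $q_0$ in $\mathcal G$, then in $G$ it visits $F$ with probability one against every strategy of P2.*

*Proof.* By Lemma 1(a) for the weighting of $\mathcal G$, the subgame $H(\pi,\{q_0\})$ has no trap. Since $\pi$ is memoryless, Lemma 1(b) applies to this subgame and $\pi$ with the true weighting. ∎

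We turn to the algorithm of [1]. For nonempty $B\subseteq S$ and for $Y\subseteq V$, put $[B]=\{(s,B)\mid s\in B\}$ and
$$\mathsf{Allow}(B,Y)=\{(a,\sigma)\mid (a,\sigma)\text{ leads into }Y\text{ from every state of }[B]\}.$$

> **Algorithm 1: Almost-Sure Winning Region**
>
> *Inner loop.* Given $Y$, start with $R=\{q_F\}$ and add states by the following rules until no new state can be added. Call the result $\Phi(Y)$.
>
> - $\mathsf{Prog}_1$: add $(s,B)$ if some action in $\mathsf{Allow}(B,Y)$ leads from it into $R$.
> - $\mathsf{Prog}_N$: add a nature state if all its successors are in $Y$ and one is in $R$.
> - $\mathsf{Prog}_2$: add a P2 state if all its successors are in $R$.
>
> *Outer loop.* Set $Y_0=V$ and $Y_{j+1}=\Phi(Y_j)$. When $Y_{j+1}=Y_j$, return $W=Y_j$.

Since $\Phi$ is monotone, the sets $Y_j$ decrease, and the algorithm stops with $W=\Phi(W)$. The smaller starting set used in [1] gives the same output (Remark 1).

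We first show that no winning belief is deleted. A play starting in $[B_0]$ is understood to have initial observation $B_0$.

**Lemma 2.** *Let $F$ be absorbing, and fix any weighting. If an observation-based strategy $\tau$ is ASW from every state of $[B_0]$, then $[B_0]\subseteq W$.*

*Proof.* Let $H=H(\tau,[B_0])$. We use the following property of beliefs.

$(\ast)$ If a $\tau$-path ends at $(s,B)$ and $t\in B\setminus F$, then some $\tau$-path that looks the same to P1 ends at $(t,B)$.

This is clear for paths with no rounds. Otherwise, let the last round start with belief $B^-$ and use $(a,\sigma)$ and $\beta$. Then $t\in\mathsf{Post}(t^-,a)$ for some $t^-\in B^-$, and $t^-\notin F$ because $F$ is absorbing. Induction gives a $\tau$-path to $(t^-,B^-)$ that looks the same up to that round, so $\tau$ can play $(a,\sigma)$ after it. Extend it by $(a,\sigma)$, $t$ and $\beta$. The last observation is also the same, since $t\in\mathsf{Obs}(s,\sigma,\beta)$. This proves $(\ast)$.

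All states of $H$ lie in $Y_0$. Suppose they all lie in $Y_j$. Then every action used in $H$ at a state $(s,B)$ belongs to $\mathsf{Allow}(B,Y_j)$. Indeed, from $(t,B)$ with $t\notin F$, it leads into $H$ by $(\ast)$. From $(t,B)$ with $t\in F$, it leads to a nature state whose only successor is $q_F$, and such a state is never deleted.

Let $T$ be the set of states of $H$ outside $Y_{j+1}=\Phi(Y_j)$, so $q_F\notin T$. By $\mathsf{Prog}_1$ and $\mathsf{Prog}_N$, a P1 or nature state of $T$ has no $H$-successor in $Y_{j+1}$. By $\mathsf{Prog}_2$, a P2 state of $T$ has a successor outside $Y_{j+1}$. So $T$ is either empty or a trap, and Lemma 1(a) shows that it is empty. By induction, all states of $H$ lie in $W$. ∎

Since $W=\Phi(W)$, rule $\mathsf{Prog}_1$ gives
$$(s,B)\in W\iff\mathsf{Allow}(B,W)\ne\emptyset.\tag{2}$$
Let $\pi^*$ be any belief-based strategy whose distribution at $B$ has support $\mathsf{Allow}(B,W)$ whenever that set is nonempty.

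**Theorem 2.** *For any goal set $F$ and any weighting, $\pi^*$ is ASW from every state of $W$.*

*Proof.* On the states of $W$, keep the edges used by $\pi^*$ and all edges of nature and P2. Every state of $W\setminus\{q_F\}$ was added to $\Phi(W)=W$ by one of the three rules. Hence these edges stay in $W$ and form a subgame $H^*$.

Suppose $T$ is a trap of $H^*$, and let $q$ be the state of $T$ added first in the computation of $\Phi(W)$. If $q$ is a P1 or nature state, one of its $H^*$-successors was added earlier. If $q$ is a P2 state, all its successors were. Earlier states lie outside $T$, so both cases contradict the definition of a trap. Now apply Lemma 1(b). ∎

**Corollary 1.** *Let $F$ be absorbing. For a P1 state $(s,B)$, the following are equivalent:*

1. *$(s,B)\in W$.*
2. *A single belief-based strategy is ASW in $\mathcal G$ from every state of $[B]$.*
3. *In $G$ with initial observation $B$, a single observation-based strategy visits $F$ with probability one from every state of $B$, against every strategy of P2.*

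*Proof.* By (2), the first statement is equivalent to $[B]\subseteq W$. This implies the other two by Theorem 2, and follows from either of them by Lemma 2. For the third statement, use the true weighting. ∎

The rules also show that a nature or P2 state lies in $W$ exactly when all its successors do. Thus, for absorbing $F$, the set $W$ is the belief-based ASW region, as asserted in [1, Lemma 2]. As in the example of [1], winning at a belief means winning with one strategy from all its states.

**Remark 1.** In [1], the outer loop starts from the set $Y_0'$ obtained by deleting the states where P2 wins with positive probability under perfect information. We count $q_F$ as a member of $Y_0'$. Theorem 2 gives $W\subseteq Y_0'$, so $W\subseteq\Phi^j(Y_0')\subseteq\Phi^j(V)$ for all $j$. Both starting sets therefore yield $W$, and the perfect-information game need not be solved.

**Remark 2.** Replacing the transitions out of goal states by self-loops does not change the probability of visiting $F$. After this replacement, Corollary 1 settles Problem 1 for any $G$: the answer is positive exactly when $(s_0,\{s_0\})\in W$. If P1 must win from every state of $o_0$, the test is $(s_0,o_0)\in W$.

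## IV. Illustrative Examples

**A trap created by jamming.** Let $S=\{x,y,f,d\}$ and $F=\{f\}$, where $f$ and $d$ are sinks. Action $w$ leaves the state unchanged. Action $\ell$ sends $x$ to $f$ and $y$ to $d$, while action $r$ sends $x$ to $d$ and $y$ to $f$. Two sensors each cover $\{x\}$, and the only query $\sigma$ reads both. At the belief $B=\{x,y\}$, neither $\ell$ nor $r$ is allowed.

If P2 can jam at most one sensor, waiting once reveals the state, and P1 then takes the safe exit. So $[B]\subseteq W$ by Lemma 2. If P2 can jam both, then $[B]$ is disjoint from $W$. Otherwise the six states
$$(s,B),\qquad(s,B,w,\sigma),\qquad(s,B,\sigma)\qquad(s\in B)$$
would form a trap of $H^*$.

**A goal that is not absorbing.** Let $S=\{u,f,d\}$, $F=\{f\}$ and $q_0=(u,\{u\})$, and let the only query be empty. From $u$, action $a$ moves uniformly to $\{u,f\}$ and action $b$ moves uniformly to $S$. Both actions send $f$ and $d$ to $d$. Always playing $a$ is belief-based and ASW from $q_0$.

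Nevertheless, $q_0\notin W$. If it were in $W$, two rounds of $\pi^*$ in which nature picks $u$ would give $(u,S)\in W$. Then $(d,S)\in W$ by (2). This contradicts Theorem 2, since $q_F$ cannot be reached from $(d,S)$. Removing unreachable states does not help, because $(d,S)$ is reachable through $b$.

Thus [1, Lemma 2] fails for general $F$: the belief goes on tracking plays that have already been won. Remark 2 removes this effect, as do the pessimistic beliefs of [4].

## V. Conclusion and Future Work

One lemma on traps yields the transfer theorem and the soundness of the algorithm of [1] for every goal set, and its completeness for absorbing goal sets. The argument relies on P2 seeing the state, since P2 must know which attack keeps the play in a trap. It would be useful to find a comparably short proof for a partially informed attacker, the setting of [4], [5].
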